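\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,compress]{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\defeq}{\coloneqq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\regret}{\mathsf{Reg}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bounding the Regret of Fair Multi-Agent Reinforcement Learning Using Edge Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that serves several agents in an unknown Markov Decision Process (MDP) has to learn the environment while balancing their returns. Ju, Ghosh and Shroff showed that an optimistic algorithm does so with sub-linear regret under max-min, proportional and $\alpha$-fairness. We give a short proof of their theorem, for the same algorithm and the same confidence intervals. Instead of counting visits to state-action pairs, we count the uses of each individual transition, or edge. A confidence interval then bounds the \emph{relative} error of an edge, and relative errors can be multiplied along a path. The total error is controlled by a one-step identity for the reciprocal of the count. The proof needs no Bellman recursion, no empirical Bernstein inequality, no Azuma or Freedman inequality, and no pigeonhole sum. The only result it quotes is Hoeffding's bound for independent samples.
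\end{abstract}

\section{Introduction}

When one controller schedules several users of a wireless channel, or several jobs on a machine, the policy with the largest total reward may starve some of them. A common remedy is to maximize a fairness function $F$ of the individual expected returns. Ju, Ghosh and Shroff \cite{ju} studied this objective in an unknown episodic MDP with $N$ agents, $S$ states, $A$ actions and horizon $H$. Their main theorem states that, with high probability, their algorithm has regret
\begin{equation}\label{eq.source}
C_F\cdot\left(\Ot(H^2NS\sqrt{AK})+\Ot(HN^2S^{3/2}A)+\Ot(H^2NS^2A)\right)
\end{equation}
after $K$ episodes. Here $C_F$ depends on the type of fairness, and $\Ot$ hides logarithmic factors.

Their proof uses sixteen lemmas, four of them quoted. It can be shortened by following the standard analysis of optimistic reinforcement learning (RL) \cite{jaksch,jin,neu}, which is the simplest earlier route that we know. That route still has four stages. It unrolls the Bellman equations of two models, sums the confidence radii over next states, passes from expected to actual visits by martingale concentration, and bounds the resulting sums by a pigeonhole argument. The fair objective, however, involves only expected returns of whole paths. This raises a question:
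\begin{center}
\emph{Can the regret bound be read off directly from the probabilities of paths?}
\end{center}

\textbf{Our Contributions}: We show that it can.
\begin{itemize}[leftmargin=*]
\item We observe that a transition used $c$ times is known up to a relative error $\Ot(1/\sqrt{c})$. Multiplying along a path compares the optimistic model with the true one, for all agents at once. This replaces the first two stages.
\item We bound the accumulated error by computing the expected change of $1/(c+1)$ in one episode. This replaces the last two stages, which take seven lemmas in \cite{ju}.
\item We obtain an explicit bound of order $\Ot(C_FH^2NS\sqrt{AK})$ for every $K$, which implies \eqref{eq.source}. The leading rate is unchanged, and the two additive terms never arise.
\end{itemize}

\section{Related Work}

\textbf{Optimism in tabular RL}: Optimistic planning over a confidence set of models was analyzed in \cite{jaksch}, and \cite{neu} gives a unified treatment of the episodic case. The formulation by state-action-next-state occupancy measures appears in \cite{rosenberg,jin,efroni}. Non-linear Lipschitz objectives are treated in \cite{rosenberg,brantley}. Our use of optimism, of occupancy measures and of the Lipschitz property follows these works and \cite{ju}.

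\textbf{Comparing path probabilities}: The original simulation lemma of Kearns and Singh \cite{kearns} already compares path probabilities multiplicatively, after discarding paths that contain an unlikely transition. Qiao et al.\ \cite{qiao} count individual transitions, show that the frequent ones have small relative error, and send the others to an absorbing state. Our path inequality is a version of this idea with no threshold and no auxiliary MDP: each edge carries its own relative error. Path laws can also be compared in Hellinger distance, as in recent work on adversarial MDPs \cite{zhang}.

\textbf{Counting visits}: Sums of visit probabilities divided by counts are usually bounded by a martingale inequality followed by a deterministic summation \cite{dann,jin,efroni}. Our Lemma~\ref{le.count} is instead an adaptive relative of the classical formula for $\E[1/(1+X)]$ with $X$ binomial \cite{chao}, obtained by the usual construction of a product supermartingale. We have not seen it used for this purpose. Lemma~\ref{le.conf}, which takes the place of the empirical Bernstein inequality \cite{maurer}, is a folklore consequence of \cite{hoeffding}.

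\textbf{Fairness in RL}: Mandal and Gan \cite{mandal} obtained $\Ot(H^2S\sqrt{AK})$ regret for max-min fairness, using $\ell_1$ confidence sets. The work nearest to ours is \cite{ju}, to which the model, the algorithm and the theorem are due. Only the proof is ours.

\section{Background: Types of Fairness}

For a vector $v$ of $N$ positive returns, the three fairness functions \cite{mo} and their constants are
\begin{alignat*}{3}
F(v)&=\min\nolimits_i v_i, &\qquad C_F&=1/N &\qquad&\text{(max-min fairness)},\\
F(v)&=\textstyle\sum_i\ln v_i, & C_F&=\epsilon^{-1} &&\text{(proportional fairness)},\\
F(v)&=\textstyle\sum_i v_i^{1-\alpha}/(1-\alpha), & C_F&=\epsilon^{-\alpha} &&\text{($\alpha$-fairness, $\alpha>0$, $\alpha\neq1$)},
\end{alignat*}
where $\epsilon>0$ is a lower bound on the returns. We need only that $F$ is non-decreasing in each coordinate and that
\begin{equation}\label{eq.shift}
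F(v_1+t,\dots,v_N+t)\le F(v)+NC_F\,t\qquad\text{for } t\ge0 \text{ and } v_1,\dots,v_N\ge\epsilon .
\end{equation}
For the minimum, this is an equality. In the other two cases, each summand has derivative at most $C_F$ on $[\epsilon,\infty)$.

\section{System Model}

\textbf{Multi-agent finite-horizon MDPs.} Each episode starts in a fixed state $s_1$. At step $h\in[H]$ in state $s$, a policy $\pi$ chooses action $a$ with probability $\pi_h(a|s)$. Agent $i\in[N]$ receives a reward with mean $r_{h,(i)}(s,a)$, and the next state is $s'$ with probability $p_h(s'|s,a)$. The final state $s_{H+1}$ is kept for uniform notation. It affects neither the returns nor the policies chosen.

\subsection{Edges, paths and value functions}

An \emph{edge} is a tuple $e=(h,s,a,s')$, so there are $HS^2A$ edges. We write
\[
p(e)\defeq p_h(s'|s,a),\qquad \pi(e)\defeq\pi_h(a|s),\qquad r_i(e)\defeq r_{h,(i)}(s,a).
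\]
A \emph{path} $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ is identified with its $H$ edges. The probability of a path and the occupancy of an edge are
\[
P^{\pi,p}(\tau)\defeq\prod_{e\in\tau}\pi(e)p(e),\qquad q^{\pi,p}(e)\defeq\sum_{\tau\ni e}P^{\pi,p}(\tau).
\]
For functions $g$ and $q$ on edges, put $g[\tau]\defeq\sum_{e\in\tau}g(e)$ and $\ip{q}{g}\defeq\sum_eq(e)g(e)$. Then $\sum_\tau P^{\pi,p}(\tau)g[\tau]=\ip{q^{\pi,p}}{g}$, and in particular $\sum_eq^{\pi,p}(e)=H$. The value of agent $i$ and the fair value are
\[
V_i^\pi\defeq\ip{q^{\pi,p}}{r_i},\qquad V^{\pi,F}\defeq F(V_1^\pi,\dots,V_N^\pi).
\]

\subsection{Performance evaluation}

The controller knows neither $p$ nor $r$. In episode $k\in[K]$ it runs a policy $\pi_k$, and it sees the path together with all agents' rewards along it. The sampling model is that of \cite{ju}.

\begin{assumption}\label{as.reward}
Each visit to $(h,s,a)$ produces a fresh independent draw of the rewards and the next state, from a law that depends only on $(h,s,a)$. All observed rewards lie in $[\epsilon/H,1]$.
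\end{assumption}

Thus $V_i^\pi\ge\epsilon$ for all $\pi$ and $i$. With $V^*\defeq\sup_\pi V^{\pi,F}$, the regret is
\[
\regret(K)\defeq\sum_{k=1}^K\left(V^*-V^{\pi_k,F}\right).
\]

\section{Algorithm}

\subsection{The online algorithm and its regret}

We restate the algorithm of \cite{ju} in edge notation. For $e=(h,s,a,s')$, let $c_k(e)$ be the number of episodes before $k$ that used $e$, and put
\[
n_k(e)\defeq\max\Big\{1,\sum_yc_k(h,s,a,y)\Big\},\qquad \bar p_k(e)\defeq\frac{c_k(e)}{n_k(e)}.
\]
Let $\bar r_{k,i}(e)$ be the total reward of agent $i$ observed at $(h,s,a)$ before episode $k$, divided by $n_k(e)$. For $\delta\in(0,1)$, the confidence radii are
\[
\beta_k^p(e)\defeq\sqrt{\frac{4\bar p_k(e)(1-\bar p_k(e))L_p}{n_k(e)}}+\frac{14L_p}{3n_k(e)},\qquad
\beta_k^r(e)\defeq\sqrt{\frac{L_r}{n_k(e)}},
\]
where $L_p\defeq\ln(12S^2AHK/\delta)$ and $L_r\defeq2\ln(3SAHNK/\delta)$. Both $L_p$ and $L_r$ exceed $1$. The optimistic reward is $\tilde r_{k,i}\defeq\bar r_{k,i}+\beta_k^r$.

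For a function $z$ on edges, write $z(h,s,a)\defeq\sum_yz(h,s,a,y)$. In episode $k$ the algorithm solves
\begin{equation}\label{eq.program}
\begin{alignedat}{2}
\max_{z\ge0}\quad&F\big(\ip{z}{\tilde r_{k,1}},\dots,\ip{z}{\tilde r_{k,N}}\big)\\
\text{s.t.}\quad&\textstyle\sum_az(1,s,a)=\mathbf 1\{s=s_1\}&&\text{for all }s,\\
&\textstyle\sum_az(h+1,s,a)=\sum_{y,a}z(h,y,a,s)&&\text{for all }s\text{ and }h<H,\\
&|z(e)-\bar p_k(e)z(h,s,a)|\le\beta_k^p(e)z(h,s,a)\quad&&\text{for all }e=(h,s,a,s')\text{ with }h<H.
\end{alignedat}
\end{equation}

\begin{algorithm}[ht]
\caption{Online FairMARL \cite{ju}}\label{alg.main}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State Find a maximizer $z_k$ of \eqref{eq.program}, breaking ties by any rule based on the past.
\State Set $\pi_{k,h}(a|s)=z_k(h,s,a)/\sum_bz_k(h,s,b)$ (any distribution if the denominator is zero).
\State Run $\pi_k$ for one episode and update the counts and averages.
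\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th.main}
Let $F$ be any of the three fairness functions, and let $L\defeq\max\{L_p,L_r\}$. Under Assumption~\ref{as.reward}, with probability at least $1-\delta$, Algorithm~\ref{alg.main} satisfies
\[
\regret(K)\le25\,C_F\,H^2NS\sqrt{AK}\,L^{3/2}.
\]
In particular, the bound \eqref{eq.source} of \cite[Theorem~1]{ju} holds.
\end{theorem}

The complete proof is in Appendices~\ref{app.lemmas} and~\ref{app.proof}.

\begin{remark}
For max-min fairness, \eqref{eq.shift} holds for every $v$, so rewards in $[0,1]$ suffice.
\end{remark}

\begin{remark}
The proof in \cite{ju} bounds the optimistic rewards by $1$, although the algorithm does not clip them. We analyze the unclipped rewards, which accounts for one factor $\sqrt L$. If they are clipped at $1$, the same proof with $M=H$ in Step~2 gives $14\,C_FH^2NS\sqrt{AK}\,L$.
\end{remark}

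\subsection{Proof outline of Theorem~\ref{th.main}}

All errors are measured by one quantity,
\begin{equation}\label{eq.u}
u_k(e)\defeq\sqrt{\frac{L}{\max\{c_k(e),1\}}}.
\end{equation}

First, with high probability the true model is feasible in \eqref{eq.program}. The optimal value of the program is then at least $V^*$, and it is attained by $\pi_k$ in some model $\tilde p$ within the confidence intervals.

Second, dividing the radius $\beta_k^p$ by its center $c_k/n_k$ cancels $n_k$ and gives $\tilde p\ge(1-6u_k)p$. So a path $\tau$ loses at most a fraction $6u_k[\tau]$ of its probability when $p$ is replaced by $\tilde p$. Rewards are overestimated by at most $2u_k$. The regret of episode $k$ is therefore at most a multiple of the expectation of $u_k[\tau]$ in the true model.

Third, each use of an edge with count $c$ multiplies $1/(c+1)$ by $1-1/(c+2)$, yet this reciprocal never falls below $1/(K+1)$. This limits the total of the expected values of $u_k^2$ along the paths played. One application of Cauchy--Schwarz finishes the proof.

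\section{Conclusion and Future Work}

The regret theorem of \cite{ju} follows from a product along a path and an identity for a reciprocal count. Of the objective, the proof uses only monotonicity and \eqref{eq.shift}. Concavity matters only for solving \eqref{eq.program} efficiently. We have not revisited the PAC, offline and policy-gradient results of \cite{ju}. It would be interesting to know whether edge counts also simplify the variance-based analyses that give a better dependence on $H$.

\begin{thebibliography}{99}

\bibitem{ju} P.~Ju, A.~Ghosh, and N.~B. Shroff. Achieving fairness in multi-agent Markov decision processes using reinforcement learning. arXiv:2306.00324, 2023.

\bibitem{jaksch} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem{jin} C.~Jin, T.~Jin, H.~Luo, S.~Sra, and T.~Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. In \emph{ICML}, 2020. arXiv:1912.01192.

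\bibitem{neu} G.~Neu and C.~Pike-Burke. A unifying view of optimism in episodic reinforcement learning. In \emph{NeurIPS}, 2020. arXiv:2007.01891.

\bibitem{rosenberg} A.~Rosenberg and Y.~Mansour. Online convex optimization in adversarial Markov decision processes. In \emph{ICML}, 2019.

\bibitem{efroni} Y.~Efroni, S.~Mannor, and M.~Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.

\bibitem{brantley} K.~Brantley, M.~Dud\'ik, T.~Lykouris, S.~Miryoosefi, M.~Simchowitz, A.~Slivkins, and W.~Sun. Constrained episodic reinforcement learning in concave-convex and knapsack settings. In \emph{NeurIPS}, 2020. arXiv:2006.05051.

\bibitem{kearns} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49:209--232, 2002.

\bibitem{qiao} D.~Qiao, M.~Yin, M.~Min, and Y.-X. Wang. Sample-efficient reinforcement learning with $\log\log(T)$ switching cost. In \emph{ICML}, 2022. arXiv:2202.06385.

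\bibitem{zhang} M.~Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

\bibitem{dann} C.~Dann, T.~Lattimore, and E.~Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. In \emph{NeurIPS}, 2017.

\bibitem{chao} M.~T. Chao and W.~E. Strawderman. Negative moments of positive random variables. \emph{Journal of the American Statistical Association}, 67:429--431, 1972.

\bibitem{maurer} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. In \emph{COLT}, 2009.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{mandal} D.~Mandal and J.~Gan. Socially fair reinforcement learning. arXiv:2208.12584, 2022.

\bibitem{mo} J.~Mo and J.~Walrand. Fair end-to-end window-based congestion control. \emph{IEEE/ACM Transactions on Networking}, 8(5):556--567, 2000.

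\end{thebibliography}

\newpage
\appendix
\begin{center}
\textbf{\large Supplemental Material}
\end{center}

\section{Useful Lemmas}\label{app.lemmas}

\begin{lemma}[Relative error]\label{le.relative}
If $x,y\ge0$ both lie within $\beta_k^p(e)$ of $\bar p_k(e)$, then $y\ge(1-6u_k(e))\,x$.
\end{lemma}
\begin{proof}
Drop $k$ and $e$ from the notation. We may assume $u<1/6$, which forces $c\ge1$ by \eqref{eq.u}. Since $n\bar p=c$,
\[
\beta^p/\bar p\le2u+\tfrac{14}{3}u^2\le3u .
\]
Hence $y\ge(1-3u)\bar p\ge(1-6u)(1+3u)\bar p\ge(1-6u)x$.
\end{proof}

\begin{lemma}[Reciprocal count]\label{le.count}
Let $q_k\defeq q^{\pi_k,p}$. For every edge $e$,
\[
\E\exp\left(\sum_{k=1}^K\frac{q_k(e)}{c_k(e)+2}\right)\le K+1 .
\]
\end{lemma}
\begin{proof}
Drop $e$ from the notation. Given the history $\mathcal F_k$ before episode $k$, the count increases by one with probability $q_k$ and otherwise stays the same. Thus
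\[
\E\left[\frac1{c_{k+1}+1}\,\middle|\,\mathcal F_k\right]=\frac1{c_k+1}\left(1-\frac{q_k}{c_k+2}\right)\le\frac1{c_k+1}\exp\left(-\frac{q_k}{c_k+2}\right).
\]
So $Z_k\defeq\frac1{c_k+1}\exp\big(\sum_{j<k}\frac{q_j}{c_j+2}\big)$ satisfies $\E Z_{K+1}\le\dots\le\E Z_1=1$. Now use $c_{K+1}\le K$.
\end{proof}

\begin{lemma}[Confidence intervals]\label{le.conf}
Let $x$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, and let $\ell>0$. With probability at least $1-2\exp(-\ell)$,
\[
|x-\mu|\le\sqrt{\ell/n}\qquad\text{and}\qquad|x-\mu|\le\sqrt{4x(1-x)\ell/n}+4\ell/n .
\]
\end{lemma}
\begin{proof}
The case $\mu\in\{0,1\}$ is trivial. Otherwise, Hoeffding's bound \cite[Theorem~1]{hoeffding}, applied to both tails, states that $\Pr\{\kl(x,\mu)>\ell/n\}\le2\exp(-\ell)$, where
\[
\kl(x,\mu)\defeq x\ln\frac x\mu+(1-x)\ln\frac{1-x}{1-\mu}=\int_x^\mu\frac{t-x}{t(1-t)}\,\mathrm dt .
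\]
Let $d\defeq|x-\mu|$, and let $m$ be the maximum of $t(1-t)$ between $x$ and $\mu$. The integral is at least $d^2/(2m)$, so $d^2\le2m\ell/n$ with the stated probability. The two claims follow from $m\le1/4$ and from $m\le x(1-x)+d\le2\max\{x(1-x),d\}$.
\end{proof}

\section{Proof of Theorem~\ref{th.main}}\label{app.proof}

\noindent\textbf{The good event}

The good event is that, for all edges $e$, episodes $k\in[K]$ and agents $i\in[N]$,
\begin{equation}\label{eq.good}
|\bar r_{k,i}(e)-r_i(e)|\le\beta_k^r(e),\qquad
|\bar p_k(e)-p(e)|\le\beta_k^p(e),\qquad
\sum_{j=1}^K\frac{q_j(e)}{c_j(e)+2}\le L_p .
\end{equation}
If $(h,s,a)$ has not been visited, the first two conditions hold because both radii exceed $1$. For the other cases, draw $K$ outcomes for each $(h,s,a)$ in advance and reveal one per visit. Each estimate is then an average over the first $n$ draws for some $n\in[K]$. Apply Lemma~\ref{le.conf} for every such $n$, with $\ell=L_r$ for rewards and $\ell=L_p$ for next-state indicators. For the third condition, apply Markov's inequality to Lemma~\ref{le.count}. By a union bound, \eqref{eq.good} fails with probability at most
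\[
\frac{2HSANK}{\exp(L_r)}+\frac{2HS^2AK}{\exp(L_p)}+\frac{HS^2A(K+1)}{\exp(L_p)}\le\frac{2\delta}3+\frac\delta6+\frac\delta6=\delta .
\]

\noindent\textbf{The regret on the good event}

Assume \eqref{eq.good}. Since $n_k\ge\max\{c_k,1\}$, we have $\beta_k^r\le u_k\le\sqrt L$. Therefore, on every edge,
\begin{equation}\label{eq.reward}
r_i\le\tilde r_{k,i}\le r_i+2u_k\qquad\text{and}\qquad0\le\tilde r_{k,i}\le2\sqrt L .
\end{equation}

\emph{Step 1: optimism.} Fix $k$ and put $\tilde V_i\defeq\ip{z_k}{\tilde r_{k,i}}$. By \eqref{eq.good}, $q^{\pi,p}$ is feasible in \eqref{eq.program} for every policy $\pi$. Since $\tilde r_{k,i}\ge r_i$ and $F$ is non-decreasing,
\begin{equation}\label{eq.optimism}
V^*\le F(\tilde V_1,\dots,\tilde V_N).
\end{equation}
For $e=(h,s,a,s')$, define $\tilde p(e)\defeq z_k(e)/z_k(h,s,a)$ if $h<H$ and $z_k(h,s,a)>0$, and $\tilde p(e)\defeq p(e)$ otherwise. This is a transition kernel, and $|\tilde p-\bar p_k|\le\beta_k^p$ by \eqref{eq.program} and \eqref{eq.good}. Write $P\defeq P^{\pi_k,p}$ and $\tilde P\defeq P^{\pi_k,\tilde p}$. By induction on $h$, the first two constraints of \eqref{eq.program} show that $\tilde P$ visits $(s,a)$ at step $h$ with probability $z_k(h,s,a)$. As $\tilde r_{k,i}(e)$ does not depend on $s'$, it follows that $\tilde V_i=\sum_\tau\tilde P(\tau)\,\tilde r_{k,i}[\tau]$.

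\emph{Step 2: multiplying along a path.} Lemma~\ref{le.relative} gives $\tilde p\ge(1-6u_k)_+\,p$ on every edge, where $x_+\defeq\max\{x,0\}$. Since $\prod_j(1-t_j)_+\ge1-\sum_jt_j$ for $t_j\ge0$, every path satisfies
\[
P(\tau)-\tilde P(\tau)\le6\,u_k[\tau]\,P(\tau).
\]
Let $M\defeq2H\sqrt L$, so that $0\le\tilde r_{k,i}[\tau]\le M$ by \eqref{eq.reward}. Both $P$ and $\tilde P$ have total mass one, so for every agent $i$,
\begin{align*}
\tilde V_i-V_i^{\pi_k}
&=\sum_\tau\big(P(\tau)-\tilde P(\tau)\big)\big(M-\tilde r_{k,i}[\tau]\big)+\ip{q_k}{\tilde r_{k,i}-r_i}\\
&\le(6M+2)\ip{q_k}{u_k}\le14H\sqrt L\,\ip{q_k}{u_k}.
\end{align*}
The right side does not depend on $i$. By \eqref{eq.optimism}, the monotonicity of $F$ and \eqref{eq.shift},
\begin{equation}\label{eq.episode}
V^*-V^{\pi_k,F}\le14\,C_FNH\sqrt L\,\ip{q_k}{u_k}.
\end{equation}

\emph{Step 3: summing over episodes.} We have $u_k^2\le3L/(c_k+2)$. So the last condition in \eqref{eq.good} gives $\sum_kq_k(e)u_k(e)^2\le3L^2$ for each of the $HS^2A$ edges. By Cauchy--Schwarz,
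\[
\sum_{k=1}^K\ip{q_k}{u_k}\le\Big(\sum_{k,e}q_k(e)\Big)^{1/2}\Big(\sum_{k,e}q_k(e)u_k(e)^2\Big)^{1/2}\le\sqrt{KH}\,\sqrt{3L^2HS^2A}=HSL\sqrt{3AK}.
\]
Summing \eqref{eq.episode} over $k$ and using $14\sqrt3<25$ proves the theorem. \qed

\end{document}
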